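\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Forecast horizons for competing energy stores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A single energy store which is going to fill and empty need know
  nothing of prices beyond the end of that cycle.  We ask whether the
  same is true of $n$ stores in Cournot competition.  For linear price
  functions it is true when the stores fill together and empty
  together.  In general it is false: two perfectly efficient stores
  may each fill and empty every day, and yet today's equilibrium may
  depend on a price arbitrarily far ahead.

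  We determine how much dependence is possible.  Each cycle reduces
  the influence of the future by a factor $e^{-\phi_n}$, where
  $\sinh^2\phi_n=(n+1)/\lfloor n^2/4\rfloor$.  This holds for all
  capacities, rate constraints, efficiencies and price sensitivities,
  and for changes of any size in the future.  The factor is best
  possible for every $n\ge2$.  Under a further condition on the output
  rates, the greatest effect on the present clearing price of events
  $k$ cycles ahead is of exact order $\max(\phi_n,1/k)e^{-k\phi_n}$,
  uniformly in $n$ and $k$.  The horizon needed for high accuracy thus
  grows as $\sqrt n$.

  We also obtain geometric decay for perfectly efficient stores facing
  nonlinear prices, and show that it can fail when the stores
  cooperate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A store which trades in an electricity market operates for many years,
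while useful price forecasts extend over a few days.  For a single
store there is often no conflict here.  If its optimal plan has it
empty at one time and full at another, then its decisions up to the
earlier of these times are unaffected by prices after the later.  The
later time is called a \emph{forecast horizon}.  A store which cycles
daily therefore needs to look only a day or two ahead.

Cruise, Flatley and Zachary~\cite{CFZ} emphasise this property when
setting up their model of storage as a price maker.  They go on to
study Cournot competition between several stores, and show that for
linear price functions there is a unique Nash equilibrium.  They do
not ask whether that equilibrium inherits the short horizon.  There is
a reason to doubt that it does.  Each store need only forecast prices
to the end of its own cycle, but these prices depend on the trades of
a rival whose cycle ends later, and the trades of the rival depend in
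turn on the next cycle of the first store.

Forecast horizons have a long history in production planning, for
which see Chand et al~\cite{CHS}.  For a single store with market
impact they are identified by Cruise et al~\cite{CFGZ}.  Prat et
al~\cite{Prat} characterise them for a price-taking store, give an
example in which none exists because prices vary too little to make
cycling profitable, and discuss linear programmes with several stores
by decomposition.  Closest to our question is the work of Anjos et
al~\cite{ACS}, who propose an algorithm, supported by numerical
evidence, which finds policies and horizons for two \emph{cooperating}
stores.  Garcia~\cite{Gar} obtains forecast horizons for a class of
dynamic games with discounting.  There are also general results on the
exponential decay of sensitivity in optimal control, for example those
of Shin et al~\cite{SAZ} and Lin et al~\cite{Lin}.  These rest on
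uniform curvature and regularity conditions, and in the presence of
constraints are generally local.  In the storage model there is
neither discounting nor any cost attached to the level of a store, and
such decay as occurs is produced by the capacity constraints
themselves.

In the present paper we give sharp bounds on the dependence of the
competitive equilibrium on the future.  Distance in time is measured
in \emph{cycles}, a cycle being an interval in which every store is at
some time empty and at some time full.  Cycles are required only of
the equilibrium computed from the available forecast, so that they may
be counted by inspection.  Nothing is assumed about which constraints
bind when the future turns out differently.

Section~\ref{sec:model} gives the model.  In
Section~\ref{sec:together} we show that clearing prices are monotone
in the final levels of the stores, and deduce that stores which cycle
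together have exact forecast horizons.  Section~\ref{sec:apart}
contains the main results.  Theorem~\ref{thm:decay} gives the rate at
which the influence of the future decays, Theorem~\ref{thm:price}
bounds its effect on present prices, and Theorem~\ref{thm:example}
shows that both are sharp, and in particular that exact horizons are
lost.  In Section~\ref{sec:variant} we consider cooperating stores and
nonlinear price functions.

\section{Model}
\label{sec:model}

We use the model of~\cite{CFZ}.  Each store $j=1,\dots,n$ has a
capacity $E_j>0$, input and output rate constraints $P_{Ij}$ and
$P_{Oj}$, and an efficiency $\epsilon_j\in(0,1]$.  A \emph{policy} for
the store is a vector of levels $S_j=(S_{j0},\dots,S_{jT})$ such that
\[
  0\le S_{jt}\le E_j,\qquad
  x_{jt}:=S_{jt}-S_{j,t-1}\in X_j:=[-P_{Oj},P_{Ij}].
\]
At time $t\ge1$ the store buys the amount $y_{jt}=h_j(x_{jt})$, where
$h_j(x)=x$ for $x\ge0$ and $h_j(x)=\epsilon_jx$ for $x<0$.  We write
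$Y_t=\sum_jy_{jt}$.  Until Section~\ref{sec:variant} the clearing
price is
\[
  q_t=p_t(Y_t)=\bar p_t+b_tY_t,\qquad b_t>0,
\]
and so the \emph{marginal price} seen by store $j$ is
$\pi_{jt}=q_t+b_ty_{jt}$.  Note that
\begin{equation}
  \label{eq:q}
  (n+1)q_t=\bar p_t+\sum_{j=1}^n\pi_{jt}.
\end{equation}
Costs are assumed in~\cite{CFZ} to increase with the amount bought.
Accordingly we suppose that $0<\pi_{\min}\le\pi_{jt}\le\pi_{\max}$ for
all trades allowed by the rate constraints.  We put
\[
  E=\sum_{j=1}^nE_j,\qquad B=E\max_tb_t,
\]
so that $B$ measures the total size of the storage relative to the
market.

A vector of policies $S=(S_1,\dots,S_n)$ is an \emph{equilibrium} if
each $S_j$ minimises $\sum_ty_{jt}p_t(Y_t)$, given the policies of the
other stores, among all policies with the same initial and final
levels as $S_j$.  For any attainable initial and final levels there is
a unique equilibrium~\cite[Theorems 1 and 3]{CFZ}.

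The restriction of an equilibrium to a shorter period is again an
equilibrium.  Hence anything which happens after time $T$, whether to
prices or to the length or final conditions of the game, affects the
period $[0,T]$ only through the levels at time $T$.  We therefore
compare throughout two equilibria $S$ and $\hat S$ on $[0,T]$ with the
same price functions and the same initial levels, but with
\emph{arbitrary} final levels.  The symbol $\Delta$ denotes the value
of a quantity under $\hat S$ less its value under $S$, and we write
$u_{jt}=\Delta S_{jt}$, so that $u_{j0}=0$.

An interval $[s,s']$ is a \emph{cycle} of $S$ if for each $j$ it
contains a time at which $S_{jt}=0$ and a time at which $S_{jt}=E_j$.
These times may depend on $j$ and may occur in either order.  We say
that $S$ \emph{has $k$ cycles after $t_0$} if there are times
$t_0<t_1<\dots<t_k\le T$ such that each $[t_{i-1},t_i]$ is a cycle.

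We need the following Lagrangian description of equilibria, which
comes from \cite[Theorems 1 and 2]{CFGZ}; see also
\cite[Proposition 1]{CFZ}.

\begin{proposition}
  \label{prop:kkt}
  A vector of policies $S$ is an equilibrium if and only if there are
  multipliers $\mu_{jt}$ such that, for each $j$,
  \begin{enumerate}
  \item[(i)] for $1\le t\le T$, $x_{jt}$ minimises
    $\pi_{jt}h_j(x)-\mu_{jt}x$ over $x\in X_j$;
  \item[(ii)] for $1\le t<T$, we have $\mu_{j,t+1}\ge\mu_{jt}$ if
    $S_{jt}>0$, and $\mu_{j,t+1}\le\mu_{jt}$ if $S_{jt}<E_j$.
  \end{enumerate}
\end{proposition}

The cited results concern the best response of a store, which is here
unique by strict convexity, and have in (i) its cost function in place
of $\pi_{jt}h_j$.  These two convex functions have the same one-sided
derivatives at $x_{jt}$, so the two forms of (i) are equivalent.
Conditions (i) and (ii) are preserved when each $\mu_{jt}$ is replaced
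by the nearest point of $[\epsilon_j\pi_{\min},\pi_{\max}]$, and we
assume that this has been done.

Our upper bounds use the equilibrium property through two
inequalities.

\begin{proposition}
  \label{prop:two}
  Let $\lambda>0$ and put $m_{jt}=\hat\mu_{jt}-\lambda\mu_{jt}$.  Then
  \begin{align}
    u_{jt}(m_{j,t+1}-m_{jt})&\ge0, && 1\le t<T,\label{eq:a}\\
    m_{jt}\Delta x_{jt}&\ge(\hat\pi_{jt}-\lambda\pi_{jt})\Delta y_{jt},
    && 1\le t\le T.\label{eq:b}
  \end{align}
\end{proposition}
\begin{proof}
  If $u_{jt}>0$ then $\hat S_{jt}>0$ and $S_{jt}<E_j$, so that (ii)
  gives $m_{j,t+1}\ge m_{jt}$.  The case $u_{jt}<0$ is symmetric.
  By (i), $\hat\mu_{jt}\Delta x_{jt}\ge\hat\pi_{jt}\Delta y_{jt}$ and
  $\mu_{jt}\Delta x_{jt}\le\pi_{jt}\Delta y_{jt}$, and \eqref{eq:b}
  follows.
\end{proof}

We take $\lambda=1$ except in the proof of Proposition~\ref{prop:max}.
We shall also sum by parts: if $v_0=0$ then
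\begin{equation}
  \label{eq:parts}
  \sum_{t=1}^\tau a_t(v_t-v_{t-1})
  =a_\tau v_\tau-\sum_{t=1}^{\tau-1}v_t(a_{t+1}-a_t).
\end{equation}

\section{Stores which cycle together}
\label{sec:together}

If one store is required to finish with more energy, its rivals may
respond by buying more at some times and less at others.  The
following theorem shows that prices nevertheless move in one direction
only.  It is in the spirit of the comparative statics of network flows
(see Granot and Veinott~\cite{GV}), and the proof is by the truncation
argument commonly used for maximum principles.

\begin{theorem}
  \label{thm:mono}
  \begin{enumerate}
  \item[(a)] If $\hat S_{jT}\ge S_{jT}$ for all $j$, then
    $\hat\pi_{jt}\ge\pi_{jt}$ and $\hat q_t\ge q_t$ for all $j$ and
    $t$.
  \item[(b)] Suppose that under $S$ all the stores are empty at a time
    $s$ and all are full at a time $s'$.  Then, whatever the final
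    levels of $\hat S$, the two equilibria agree up to time
    $\min(s,s')$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) Since $u_{jT}\ge0$, it follows from \eqref{eq:a} and
  \eqref{eq:parts} that, for any nondecreasing function $f\le0$,
  \begin{equation}
    \label{eq:trunc}
    \sum_{t=1}^Tf(m_{jt})\Delta x_{jt}\le0.
  \end{equation}
  Take $f(z)=\min(z,0)$ and put $f_{jt}=f(\Delta\pi_{jt})$.  For each
  $j$ and $t$ we have $\Delta y_{jt}=c\,\Delta x_{jt}$ for some $c>0$,
  and \eqref{eq:b} reads
  $(m_{jt}-c\,\Delta\pi_{jt})\Delta x_{jt}\ge0$.  As $f$ is
  nondecreasing and positively homogeneous, this gives
  $f(m_{jt})\Delta x_{jt}\ge f_{jt}\Delta y_{jt}$.  Hence
  $\sum_{j,t}f_{jt}\Delta y_{jt}\le0$.

  On the other hand $b_t\Delta y_{jt}=\Delta\pi_{jt}-\Delta q_t$, and
  $(n+1)\Delta q_t\ge\sum_jf_{jt}$ by \eqref{eq:q}.  Thus
  \[
    b_t\sum_jf_{jt}\Delta y_{jt}
    \ge\sum_jf_{jt}^2-\frac1{n+1}\Big(\sum_jf_{jt}\Big)^2
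    \ge\frac1{n+1}\sum_jf_{jt}^2 .
  \]
  So every $f_{jt}$ is zero, and the result follows on using
  \eqref{eq:q} again.

  (b) Apply (a) on $[0,s]$, and then on $[0,s']$ with the two
  equilibria interchanged.  For $t\le\min(s,s')$ we obtain
  $\Delta\pi_{jt}=\Delta q_t=0$, and so $\Delta y_{jt}=0$.
\end{proof}

Part (b) includes the usual result for a single store.  It also covers
identical stores with common initial and final levels, since their
equilibrium is symmetric.

\begin{remark}
  \label{rem:test}
  By (a), the clearing prices under every possible future lie between
  those of two equilibria, in which the stores all finish as low as
  they can, or all finish as high as they can.  This extends to
  competing stores the test by extreme final levels of~\cite{Prat}.
\end{remark}

\section{Stores which cycle at different times}
\label{sec:apart}

From now on $n\ge2$.  Define $\phi=\phi_n>0$ by
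\begin{equation}
  \label{eq:phi}
  \cosh^2\phi
  =1+\frac{n+1}{\lfloor n^2/4\rfloor}
  =\min_{0<i<n}\Big(1+\frac1i\Big)\Big(1+\frac1{n-i}\Big),
\end{equation}
the minimum being over integers.  For even $n$ this gives
\[
  e^{-\phi_n}=\frac{\sqrt{n+1}-1}{\sqrt{n+1}+1}.
\]
For $n=2,3,10,100$ the values of $e^{-\phi_n}$ are approximately
$0.27$, $0.32$, $0.54$ and $0.82$, and $\phi_n\sim2/\sqrt n$ as
$n\to\infty$.

\subsection{Impact of the future on trades}

We measure the difference between the two equilibria up to time $s$ by
$D(s)=\sum_{t=1}^sd_t$, where
\[
  d_t=\sum_{j=1}^n\Delta\pi_{jt}\Delta y_{jt}
  =b_t\bigg((\Delta Y_t)^2+\sum_{j=1}^n(\Delta y_{jt})^2\bigg).
\]
Thus $\sqrt{D(s)}$ is a norm of the difference in trades, the one
associated with the quadratic function whose minimisation yields the
equilibrium in~\cite{CFZ}.  Since
$\Delta\pi_{jt}=b_t(\Delta Y_t+\Delta y_{jt})$, we have
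\begin{equation}
  \label{eq:pid}
  (\Delta\pi_{jt})^2\le2b_td_t\le 2Bd_t/E.
\end{equation}
The next theorem shows that each cycle contracts this norm by the
factor $e^{-\phi}$.  It also gives a slower bound which does not
involve $n$.

\begin{theorem}
  \label{thm:decay}
  Suppose that $S$ has $k\ge0$ cycles after $t_0$.  Then, for any
  $\hat S$,
  \begin{align}
    D(t_0)&\le e^{-2k\phi}D(t_k)\le e^{-2k\phi}\,\pi_{\max}E,
    \label{eq:geo}\\
    D(t_0)&\le\frac{(2B+\pi_{\max})E}{k+1}.\label{eq:poly}
  \end{align}
\end{theorem}
\begin{proof}
  By \eqref{eq:b}, \eqref{eq:parts} and \eqref{eq:a},
  \begin{equation}
    \label{eq:total}
    D(T)\le\sum_{j,t}m_{jt}\Delta x_{jt}
    \le\sum_jm_{jT}u_{jT}\le\pi_{\max}E.
  \end{equation}

  Now let $[s,s']$ be a cycle.  Fix $j$ and omit it from the notation.
  We have $u_t\le0$ when the store is full under $S$, and $u_t\ge0$
  when it is empty.  So its two policies meet or cross during the
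  cycle, and this allows us to cut off their difference.  Put
  $v_t=u_t$ for $t\le s$, and for $s<t\le s'$ put
  \[
    v_t=
    \begin{cases}
      \max\big(0,\min_{s\le r\le t}u_r\big)&\text{if }u_s\ge0,\\
      \min\big(0,\max_{s\le r\le t}u_r\big)&\text{if }u_s<0.
    \end{cases}
  \]
  Then $v_t$ always lies between $0$ and $u_t$, and on $[s,s']$ it
  moves monotonically from $u_s$ to $0$.  If $v_t\ne v_{t-1}$, both
  these numbers lie between $u_{t-1}$ and $u_t$.  Hence
  $v_t-v_{t-1}=w_t\Delta x_t$, where $w_t\in[0,1]$, $w_t=1$ for
  $t\le s$, and
  \begin{equation}
    \label{eq:var}
    \sum_{t=s+1}^{s'}w_t|\Delta x_t|=|u_s|\le E_j.
  \end{equation}
  Using \eqref{eq:b}, \eqref{eq:parts} and \eqref{eq:a} once more,
  \[
    \sum_{t=1}^{s'}w_t\Delta\pi_t\Delta y_t
    \le\sum_{t=1}^{s'}m_t(v_t-v_{t-1})
    =-\sum_{t=1}^{s'-1}v_t(m_{t+1}-m_t)\le0.
  \]
  Summing over the stores we obtain
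  \begin{equation}
    \label{eq:cut}
    D(s)\le-\sum_{t=s+1}^{s'}\sum_{j=1}^n
    w_{jt}\Delta\pi_{jt}\Delta y_{jt}.
  \end{equation}
  We estimate the right side in two ways.

  First let $\theta=e^{-\phi}$, and for $\xi\in\R^n$ put
  $Q_j=\xi_j(\xi_j+\sum_i\xi_i)$.  We claim that, for all
  $w\in[0,1]^n$,
  \begin{equation}
    \label{eq:form}
    \sum_{j=1}^n\big(w_j+\theta^2(1-w_j)\big)Q_j\ge0.
  \end{equation}
  The left side is affine in $w$, so we may assume that $w$ is the
  indicator of a set of $i$ stores.  The cases $i=0$ and $i=n$ are
  clear.  Otherwise let $\alpha$ and $\beta$ be the sums of the
  $\xi_j$ over this set and over its complement.  By the
  Cauchy--Schwarz inequality the left side of \eqref{eq:form} is at
  least
  \[
    \Big(1+\frac1i\Big)\alpha^2+(1+\theta^2)\alpha\beta
    +\theta^2\Big(1+\frac1{n-i}\Big)\beta^2.
  \]
  As $(1+\theta^2)^2=4\theta^2\cosh^2\phi$, this quadratic form is
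  nonnegative by \eqref{eq:phi}, and the claim is proved.  With
  $\xi_j=\Delta y_{jt}$ we have $b_tQ_j=\Delta\pi_{jt}\Delta y_{jt}$,
  and so \eqref{eq:cut} and \eqref{eq:form} give
  \[
    (1-\theta^2)D(s)\le\theta^2\big(D(s')-D(s)\big).
  \]
  Thus $D(s)\le\theta^2D(s')$.  Iteration and \eqref{eq:total} now
  yield \eqref{eq:geo}.

  Second, since $|\Delta y_{jt}|\le|\Delta x_{jt}|$, it follows from
  \eqref{eq:cut}, \eqref{eq:var} and \eqref{eq:pid} that
  \[
    D(s)^2\le E^2\max_{j,\;s<t\le s'}(\Delta\pi_{jt})^2
    \le2BE\big(D(s')-D(s)\big).
  \]
  If $D(s)>0$, this and \eqref{eq:total} imply
  \[
    \frac1{D(s)}-\frac1{D(s')}\ge\frac1{2BE+D(s)}
    \ge\frac1{(2B+\pi_{\max})E}.
  \]
  To prove \eqref{eq:poly} we may assume that $D(t_0)>0$.  We then sum
  the last inequality over the $k$ cycles and use \eqref{eq:total} to
  bound $1/D(t_k)$ from below.
\end{proof}

\begin{remark}
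  Bounding an energy by its own increment is the method used for
  Saint-Venant's principle in elasticity, as in Toupin~\cite{Tou}.
  Here the cut-off has to respect the constraints, and so is made
  separately for each store.  For even $n$ the factor $e^{-\phi}$
  coincides with the decay rate of Demko et al~\cite{DMS} for the
  inverse of a tridiagonal matrix of condition number $n+1$, which is
  the condition number of the quadratic form $d_t$.
\end{remark}

\subsection{Impact of the future on prices}

Since $(\Delta q_t)^2\le b_td_t$, Theorem~\ref{thm:decay} already
shows that the effect on present prices is $O(e^{-k\phi})$.  To find
its order in $n$ and $k$ jointly we assume in this subsection that
\begin{equation}
  \label{eq:A}
  \bar p_t>(n+1)b_t\epsilon_jP_{Oj}\qquad\text{for all $j$ and $t$}.
\end{equation}
When $\epsilon_jP_{Oj}$ is the same for all the stores this is just
the positivity of marginal prices.  For perfectly efficient stores it
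can always be arranged by adding a constant to all the $\bar p_t$,
which alters $\pi_{\min}$ and $\pi_{\max}$ but not the equilibria.

Put $\rho_{jt}=\Delta\pi_{jt}/\pi_{jt}$.  We show first that any
relative change in a marginal price is at least matched in every later
cycle.

\begin{proposition}
  \label{prop:max}
  Assume \eqref{eq:A}, and let $[s,s']$ be a cycle of $S$.  Then the
  maximum of $|\rho_{jt}|$ over all $j$ and all $t\le s'$ is attained
  at some $t>s$.
\end{proposition}
\begin{proof}
  Suppose that $\rho=\max_{j,\,t\le s'}\rho_{jt}$ is positive.  At any
  pair $(j,t)$ attaining this maximum, \eqref{eq:q} and \eqref{eq:A}
  give
  \begin{equation}
    \label{eq:buy}
    b_t\Delta y_{jt}
    =\Delta\pi_{jt}-\frac{\sum_i\Delta\pi_{it}}{n+1}
    \ge\rho\Big(\pi_{jt}-\frac{\sum_i\pi_{it}}{n+1}\Big)
    =\rho\Big(\frac{\bar p_t}{n+1}+b_ty_{jt}\Big)>0.
  \end{equation}
  Assume that the maximum is attained at $(j,r)$ with $r\le s$, and
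  use Proposition~\ref{prop:two} with $\lambda=1+\rho$.  By
  \eqref{eq:buy} we have $\Delta x_{jr}>0$, and so $m_{jr}\ge0$ by
  \eqref{eq:b}.  If $t\le s'$ and $\Delta x_{jt}<0$, then
  \eqref{eq:buy} shows that $\hat\pi_{jt}<\lambda\pi_{jt}$, and so
  $m_{jt}<0$ by \eqref{eq:b}.  For a contradiction it is therefore
  enough to find $t\le s'$ with $\Delta x_{jt}<0$ and
  $m_{jt}\ge m_{jr}$.

  If $u_{jr}>0$, let $t$ be the first time after $r$ at which
  $u_{jt}\le0$.  We have $t\le s'$ because store $j$ is full under $S$
  at some time in $[s,s']$.  If instead $u_{jr}\le0$, then
  $u_{j,r-1}<0$.  As $u_{j0}=0$, there is then $t<r$ such that
  $u_{j,t-1}\ge0$ while $u_j$ is negative throughout $[t,r-1]$.  In
  both cases $\Delta x_{jt}<0$, and $m_{jt}\ge m_{jr}$ by
  \eqref{eq:a}.

  Thus a positive maximum of $\rho_{jt}$ is attained only after time
  $s$.  The same argument applies to a negative minimum, with the
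  inequalities reversed and with ``empty'' in place of ``full''; here
  $\lambda$, being a ratio of marginal prices, is still positive.
\end{proof}

\begin{theorem}
  \label{thm:price}
  Assume \eqref{eq:A}, and suppose that $S$ has $k\ge1$ cycles after
  $t_0$.  Then, for any $\hat S$ and for $1\le t\le t_0$,
  \begin{equation}
    \label{eq:price}
    |\Delta q_t|\le C\max\Big(\phi,\frac1k\Big)e^{-k\phi},
    \qquad
    C=2e\,\frac{\pi_{\max}}{\pi_{\min}}\sqrt{2B(2B+\pi_{\max})}.
  \end{equation}
\end{theorem}
\begin{proof}
  Let $g=\max_{j,\,t\le t_0}|\rho_{jt}|$.  By
  Proposition~\ref{prop:max}, each interval $(t_{i-1},t_i]$ contains a
  time at which $|\Delta\pi_{jt}|\ge\pi_{\min}g$ for some $j$, and by
  definition so does $(0,t_0]$.  For any integer $l$ with
  $0\le l\le k/2$ we apply \eqref{eq:pid} up to time $t_l$,
  \eqref{eq:geo} to the next $k-2l$ cycles, and \eqref{eq:poly} to the
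  last $l$ cycles.  This gives
  \[
    (l+1)\frac{E\pi_{\min}^2g^2}{2B}
    \le D(t_l)\le e^{-2(k-2l)\phi}D(t_{k-l})
    \le e^{-2(k-2l)\phi}\,\frac{(2B+\pi_{\max})E}{l+1}.
  \]
  Take $l=\lfloor\frac12\min(k,1/\phi)\rfloor$, so that
  $e^{2l\phi}\le e$ and $1/(l+1)\le2\max(\phi,1/k)$.  Since
  $|\Delta q_t|\le\pi_{\max}g$ by \eqref{eq:q}, the result follows.
\end{proof}

The constant $C$ depends only on the range of prices and on the total
size of the storage.  For given $n$, an accuracy $\eta$ in present
prices is thus guaranteed by a number of cycles which is asymptotic to
$\phi_n^{-1}\log(1/\eta)$ as $\eta\to0$, where
$\phi_n^{-1}\sim\frac12\sqrt n$ for large $n$.  Also the bound in
\eqref{eq:price} is at most $C/k$, so that $\lceil C/\eta\rceil$
cycles suffice however many stores there are.

\subsection{Example}
\label{sec:example}

We now show that these bounds are sharp.  The example has two types of
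store, which differ only in that their input and output rates are
interchanged.  The types take turns to carry a disturbance backwards
in time: while one fills and empties, the other stays clear of its
capacity constraints.

\begin{theorem}
  \label{thm:example}
  Let $n\ge2$, let $L\ge3$ be odd, and let $T=8L-7$.  There is a
  market with $n$ perfectly efficient stores, satisfying \eqref{eq:A}
  and with $B=10$, $\pi_{\min}=5$ and $\pi_{\max}=56$, such that
  \begin{enumerate}
  \item[(a)] each interval $[8i-4,8i+4]$, $1\le i\le L-2$, is a cycle
    of the equilibrium;
  \item[(b)] if $\bar p_T$ is increased by $\delta\in(0,\frac14]$, and
    nothing else is changed, then the equilibrium clearing price at
    time $1$ increases by exactly
    \[
      \delta\,\frac{\sinh\phi}{\sinh L\phi}.
    \]
  \end{enumerate}
  Further, for every $n\ge2$ and $k\ge1$, the factor $e^{-2k\phi}$ in
  the first inequality of \eqref{eq:geo} cannot be reduced, and the
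  bound \eqref{eq:price} is attained to within an absolute constant
  factor.
\end{theorem}
\begin{proof}
  Let $b_t=b=1/n$ for all $t$, and let every store have capacity $10$.
  There are $\lceil n/2\rceil$ stores of type $\mathrm I$, with input
  rate $4$ and output rate $6$, and $\lfloor n/2\rfloor$ of type
  $\mathrm{II}$, with input rate $6$ and output rate $4$.  Their
  initial levels are $0$ and $1$ respectively, and their final levels
  are $1$ and $0$.  Consider the following prices and policies,
  repeated with period $16$.
  \[
    \setlength{\arraycolsep}{2.6pt}
    \begin{array}{c|r|rrrrrrr|r|rrrrrrr}
      t&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\\hline
      q_t-30&0&-10&-10&5&-5&5&-10&-10&0&10&10&-5&5&-5&10&10\\\hline
      x_{\mathrm I,t}&1&4&4&-6&4&-6&4&4&1&-5&-5&4&2&4&-5&-5\\
      S_{\mathrm I,t}&1&5&9&3&7&1&5&9&10&5&0&4&6&10&5&0\\\hline
      x_{\mathrm{II},t}&-1&5&5&-4&-2&-4&5&5&-1&-4&-4&6&-4&6&-4&-4\\
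      S_{\mathrm{II},t}&0&5&10&6&4&0&5&10&9&5&1&7&3&9&5&1
    \end{array}
  \]
  Define $\bar p_t=q_t-bY_t$.  Then $14\le\bar p_t\le46$, while
  $6(n+1)b\le9$.  This gives \eqref{eq:A} and the stated bounds on
  marginal prices.  Take the multipliers, also of period $16$, to be
  \begin{align*}
    \mu_{\mathrm I,t}-30&=
    \begin{cases}
      b,&t=1,\dots,9,\\ 10-5b,&t=10,11,15,16,\\ 5+2b,&t=12,13,14,
    \end{cases}\\
    \mu_{\mathrm{II},t}-30&=
    \begin{cases}
      -b,&t=1\text{ and }t=9,\dots,16,\\
      -10+5b,&t=2,3,7,8,\\ -5-2b,&t=4,5,6.
    \end{cases}
  \end{align*}
  For perfectly efficient stores, condition (i) of
  Proposition~\ref{prop:kkt} says that $x_{jt}$ is the point of $X_j$
  nearest to $(\mu_{jt}-q_t)/b$.  As $b\le\frac12$, this holds in each
  column of the table.  The multiplier of type $\mathrm I$ rises after
  times $9$ and $14$, when that type is full, and falls after times
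  $11$ and $16$, when it is empty.  That of type $\mathrm{II}$ rises
  after times $3$ and $8$, when it is full, and falls after times $1$
  and $6$, when it is empty.  So condition (ii) holds, and the table
  gives the equilibrium $S$.  Assertion (a) may be read from it.

  For (b), put $\tau_i=8i-7$, so that $\tau_1=1$ and $\tau_L=T$.  Let
  \emph{group $i$} consist of the stores of type $\mathrm I$ if $i$ is
  odd and of type $\mathrm{II}$ if $i$ is even, and let $n_i$ be its
  size.  For $1\le i<L$, the stores of group $i$ have levels in
  $[1,9]$ on $[\tau_i,\tau_{i+1})$ and a constant multiplier on
  $[\tau_i,\tau_{i+1}]$.  Define, for $0\le i\le L$,
  \[
    c_i=\sqrt{\frac{n_i}{n_i+1}},\qquad
    Z_i=\delta\,\frac{c_i\sinh i\phi}{c_1\sinh L\phi},\qquad
    z_i=\frac{Z_i}{bn_i}.
  \]
  Then $Z_0=0$, $Z_L=\delta$ and $0\le Z_i\le\delta$, and also
  $z_i\le3\delta<1$.  Since $c_ic_{i+1}=1/\cosh\phi$, we have
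  \begin{equation}
    \label{eq:rec}
    Z_{i-1}+Z_{i+1}=2Z_i/c_i^2=2(Z_i+bz_i),\qquad1\le i<L.
  \end{equation}

  Form $\hat S$ by raising the level of each store of group $i$ by
  $z_i$ on $[\tau_i,\tau_{i+1})$, for $1\le i<L$.  The raised levels
  lie strictly between $0$ and $10$.  Trades change only at the times
  $\tau_i$, where they remain in $(-2,2)$.  The clearing price changes
  by $Z_i-Z_{i-1}$ at $\tau_i$, for $1\le i\le L$, the term $Z_L$
  being the change in $\bar p_T$.  Hence, for $1\le i<L$, the marginal
  price of group $i$ changes by
  \[
    Z_i-Z_{i-1}+bz_i\quad\text{at }\tau_i,\qquad
    Z_{i+1}-Z_i-bz_i\quad\text{at }\tau_{i+1}.
  \]
  By \eqref{eq:rec} both of these equal $\frac12(Z_{i+1}-Z_{i-1})$.
  Add this amount to the multiplier of group $i$ on
  $[\tau_i,\tau_{i+1}]$.  Add also $\Delta q_1$ to the multiplier of
  type $\mathrm{II}$ at time $1$, and $\Delta q_T$ to that of type
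  $\mathrm I$ at time $T$.  Condition (i) now holds at every $\tau_i$.

  No multiplier has moved by more than $\frac14$.  Strictly between
  $\tau_i$ and $\tau_{i+1}$, the multiplier of group $i$ thus stays on
  the same side of the price, at a distance of at least
  $5-b-\frac14>6b$, so that the same rate constraints bind.  For the
  other stores nothing changes at these times.  Hence (i) holds
  everywhere.  The only jumps of the multipliers which are altered had
  size $10-6b\ge7$.  They keep their signs, and the stores concerned
  are still full or empty as before, so (ii) holds too.  Thus $\hat S$
  is the new equilibrium, and $\Delta q_1=Z_1$, which proves (b).

  The restrictions of $S$ and $\hat S$ to $[0,T-1]$ have the same
  price functions, so Theorems~\ref{thm:decay} and~\ref{thm:price}
  apply to them.  Here $d_t$ vanishes except at the times $\tau_i$,
  where
  \[
    bd_{\tau_i}=(Z_i-Z_{i-1})^2+\frac{Z_i^2}{n_i}
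    +\frac{Z_{i-1}^2}{n_{i-1}}.
  \]
  Apart from a factor independent of $i$, this equals
  \[
    \sinh^2i\phi+\sinh^2(i-1)\phi
    -\frac{2\sinh i\phi\,\sinh(i-1)\phi}{\cosh\phi},
  \]
  which is asymptotic to a positive multiple of $e^{2i\phi}$ as
  $i\to\infty$.  Taking $t_0=8i-4$, $t_k=t_0+8k$ and $L>i+k$, we see
  that $D(t_0)/D(t_k)\to e^{-2k\phi}$.

  Finally take $t_0=4$, $\delta=\frac14$, and let $L$ be the odd one
  of $k+2$ and $k+3$.  There are at least $k$ cycles after $t_0$, and
  since $\phi\le\phi_2$,
  \[
    \frac{\sinh\phi}{\sinh L\phi}
    \ge\frac{2\phi e^{-L\phi}}{\min(1,2L\phi)}
    \ge\frac{e^{-3\phi_2}}4\max\Big(\phi,\frac1k\Big)e^{-k\phi}.
  \]
  In this market $C$ is an absolute constant, and the proof is
  complete.
\end{proof}

If eight time steps are regarded as a day, every store in the example
fills and empties daily, both before and after the change.  Yet no
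time earlier than $T$ is a forecast horizon for the first trade, even
for $n=2$.

\section{Variant problems}
\label{sec:variant}

We now consider how far geometric decay depends on the stores being in
competition, and on the price functions being linear.

\paragraph{Cooperating stores.}

Suppose that the stores minimise their combined cost
$\sum_tY_tp_t(Y_t)$.  They then have the common marginal price
$\pi_t=\bar p_t+2b_tY_t$.  For perfectly efficient stores, conditions
(i) and (ii) of Proposition~\ref{prop:kkt} with this marginal price
are sufficient for optimality, since they show that the policies
minimise the linearisation of a convex cost.  The optimal totals $Y_t$
are unique by strict convexity.

Take one store of each of the types in Section~\ref{sec:example}, let
$b_t=\frac14$, and choose $\bar p_t$ so that $\pi_t$ equals the price
$q_t$ of the table.  The tabulated policies are optimal, the
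multipliers being those given there with $b$ replaced by $0$.  Now
increase $\bar p_T$ by $\delta\le\frac14$ and form $\hat S$ as before,
but with $z_i=2i\delta/L$.  The marginal price rises by $\delta/L$ at
every $\tau_i$.  Conditions (i) and (ii) are restored by adding
$\delta/L$ to the multipliers which were adjusted before.  The first
clearing price therefore rises by
\[
  z_1/4=\delta/(2L).
\]
So for two cooperating stores the influence of the future may decay
only as the reciprocal of the number of cycles.  For two competing
stores it is always $O\big((2-\sqrt3)^k\big)$ after $k$ cycles.

\paragraph{Nonlinear price functions.}

Suppose that the stores compete and are perfectly efficient.  Let the
functions $p_t$ be positive and twice continuously differentiable,
with $p_t'>0$ and with positive marginal prices
$G_t(x,Y)=p_t(Y)+xp_t'(Y)$.  Assume that, for some $\kappa$,
\begin{equation}
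  \label{eq:kappa}
  0\le p_t'(Y)+xp_t''(Y)\le\kappa\,p_t'(Y)
\end{equation}
for all $t$, all $x\in\bigcup_jX_j$ and all possible totals $Y$.  The
first inequality is the usual condition that quantities are strategic
substitutes.  If $P_{Ij}=P_{Oj}$ for each $j$, it implies the second
with $\kappa=2$.  Each cost function is strictly convex, equilibria
exist by \cite[Theorem 1]{CFZ}, and Propositions~\ref{prop:kkt}
and~\ref{prop:two} hold with $\pi_{jt}=G_t(x_{jt},Y_t)$.  The next
theorem shows that decay is again geometric.

\begin{theorem}
  \label{thm:nonlinear}
  Under these assumptions, suppose that $S$ has $k$ cycles after
  $t_0$.  Then, for any $\hat S$,
  \[
    \sum_{t=1}^{t_0}|\Delta Y_t|
    \le\Big(\frac{n\kappa}{n\kappa+1}\Big)^k
    \sum_{j=1}^n|\Delta S_{jT}|.
  \]
\end{theorem}
\begin{proof}
  Consider first any two equilibria with $u_{j0}=0$ and $u_{jT}\ge0$
  for all $j$.  Let $\sigma_t$ be the sum of $\Delta x_{jt}$ over those
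  $j$ with $m_{jt}<0$.  Taking $f$ in \eqref{eq:trunc} to be minus the
  indicator of $(-\infty,0)$, we get $\sum_t\sigma_t\ge0$.  The
  function $G_t$ is strictly increasing in $x$ and nondecreasing in
  $Y$.  Hence, by \eqref{eq:b}, if $\Delta Y_t\ge0$ then
  $\Delta x_{jt}>0$ implies $m_{jt}>0$, and so no term of $\sigma_t$
  is positive.  If $\Delta Y_t<0$ then $\Delta x_{jt}<0$ implies
  $m_{jt}<0$, and so $\sigma_t\le\Delta Y_t<0$.  It follows that
  $\Delta Y_t\ge0$ for all $t$, and that every term of every
  $\sigma_t$ is zero.  In particular $\Delta x_{jt}<0$ implies
  $\Delta\pi_{jt}\ge m_{jt}\ge0$.

  We deduce that $\Delta x_{jt}\ge-\kappa\Delta Y_t$ for all $j$ and
  $t$.  Otherwise $\Delta x_{jt}<0$, while the second inequality of
  \eqref{eq:kappa} gives
  \[
    \hat\pi_{jt}<G_t(x_{jt}-\kappa\Delta Y_t,\,Y_t+\Delta Y_t)
    \le G_t(x_{jt},Y_t)=\pi_{jt},
  \]
  a contradiction.  Thus $U_t=\sum_ju_{jt}=\sum_{r\le t}\Delta Y_r$
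  and each $u_{jt}+\kappa U_t$ are nondecreasing in $t$.  If each $u_j$
  is nonpositive somewhere in $[s,s']$, then
  $u_{js}+\kappa U_s\le\kappa U_{s'}$ for each $j$, and on summing,
  \begin{equation}
    \label{eq:U}
    (n\kappa+1)U_s\le n\kappa U_{s'}.
  \end{equation}

  Now let $S^+$ and $S^-$ be equilibria with the given initial levels
  and with final levels $\max(S_{jT},\hat S_{jT})$ and
  $\min(S_{jT},\hat S_{jT})$.  By the first part of the proof, $Y_t$
  and $\hat Y_t$ both lie in $[Y_t^-,Y_t^+]$.  On each cycle of $S$,
  the inequality \eqref{eq:U} holds for the difference $S^+-S$ because
  every store fills, and for $S-S^-$ because every store empties.
  Iterating and adding the two bounds gives the result.
\end{proof}

\section{Conclusions}

The exact forecast horizon of a single store survives competition when
the stores fill and empty together, but not in general.  For linear
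price functions it is replaced by geometric decay, at a worst-case
rate per cycle which depends only on the number of competitors and
which we have determined exactly.  With few competitors a few cycles
of forecast give high accuracy.  With many, the number of cycles
needed for each further digit of accuracy may grow as the square root
of their number.

The results concern the deterministic model of~\cite{CFZ}, in which
each store commits to a schedule of quantities.  A cycle must involve
every store, so that a single seasonal store lengthens the time scale
of the bounds; the test of Remark~\ref{rem:test} may then be more
informative.  We have not determined whether the condition
\eqref{eq:A} is needed in Theorem~\ref{thm:price}, nor the best rate
in Theorem~\ref{thm:nonlinear}.

\end{document}
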